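# An Exponential Price for Deictic Object-Oriented Representation in Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

A deictic object-oriented representation describes a gridworld by telling each object how to move, given what lies around it. The same gridworld can be described by telling each cell what it will contain next. We ask whether the first description can be forced to be much larger than the second, and show that it can. We construct dynamics whose cell-centred decision tree has $O(m^3\log m)$ leaves, while every deictic schema with local, translation-invariant preconditions needs $2^m$ relative effects. A second construction gives a stretched-exponential gap in tree size using only short-range interactions in the plane. Both gaps vanish if objects may read their absolute coordinates, although the dynamics are translation invariant. We also prove that the cost in preconditions and effects is never worse than singly exponential.

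## 1 Introduction

Transfer in reinforcement learning (RL) is easiest when one small model describes tasks of every size. Object-oriented Markov decision processes (OO-MDPs) [1] pursue this by attaching transition dynamics to object classes. In the Deictic OO-MDPs of Marom and Rosman [9, 10], each object evaluates predicates such as "is there a wall one square east of me?", and a decision tree converts the answers into an effect such as "add 1 to my $x$ coordinate". Because these predicates and effects are relative to the object, a model learned on a toy Sokoban level applies unchanged to a large one.

The learning guarantee given for this representation is useful only when the trees are small, as they are for Taxi and Sokoban. It is tempting to expect small trees whenever the dynamics are simple, are the same everywhere, and neither create nor destroy objects. A natural test of this expectation is to keep the same predicates and the same kind of tree, but to evaluate them at a cell. If a small tree predicts the next content of every cell, must some small tree move the objects accordingly?

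In this paper we show that the answer is no, even if the modeller is free to choose which object goes where. A cell rule can superimpose many streams of objects and act only where a stream starts or stops. A deictic object in the middle of those streams has to account for all of them at once. Section 2 sets up the comparison, section 3 states the results, and section 4 constructs two hard domains. The proofs are in the supplementary material.

## 2 Framework

### 2.1 Background

In a deterministic Deictic OO-MDP, each attribute and action has a binary tree with deictic predicates at its internal nodes and effects at its leaves. The algorithm $DOORMAX_D$ [9] learns such trees in the KWIK protocol [7], where a learner must either predict correctly or answer $\perp$. The bound stated in [9] on the number of $\perp$ answers is
$$N\big(K_0M+K_1(D+1)+1\big)+N-1. \tag{1}$$
Here $D$ counts predicates and $N$ counts hypothesised effect types. There are $K_1$ effects that may label one leaf each, and $K_0$ that may label up to $M$ leaves each. We use only the fact that (1) is at least the number of leaves of the true tree.

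The closest earlier work concerns particle representations of number-conserving cellular automata. Fukś [4] and Pivato [13] showed that every such automaton on a line can be rewritten as a rule for moving particles. If the automaton has range $r$, a particle needs to look at most $2r$ cells away and move at most $r$ cells [11, Corollary 6]. Kari and Taati [6] gave a construction in the plane. Moreira, Boccara and Goles [11] found constant-factor differences between the two neighbourhood sizes. These results do not address sparse neighbourhoods or tree size, and we know of no earlier superpolynomial lower bound. The empirical difficulties with deictic representations reported in [3] arise from partial observability, whereas our states are fully observed.

### 2.2 Cell-centred and deictic representations

We fix one action and one object class, $Box$, whose only attributes are its coordinates. A state is a finite set $s\subset\mathbb Z^d$ of occupied cells. A model must be correct on all states, as transfer to arbitrarily large tasks requires.

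**Definition 1.** A *grid dynamics* is a map $\Phi$ on states with two properties. First, $|\Phi(s)|=|s|$. Second, for some finite *window* $W\subset\mathbb Z^d$, the truth value of $v\in\Phi(s)$ is a fixed Boolean function of the values $[v+\delta\in s]$, $\delta\in W$. A *cell tree* is a decision tree for this function. The *range* is $\max_{\delta\in W}\|\delta\|_\infty$.

**Definition 2.** For a box $o\in s$, we distinguish the following preconditions.

- An *offset predicate* asks whether $o+\delta\in s$, for a fixed $\delta$.
- A *region predicate* asks whether $s$ meets $o+R$, for a fixed finite set $R$.
- A *local predicate* is any Boolean function of finitely many offset predicates.
- A *proposition* is any Boolean function of $s$ alone.
- A *position predicate* is any Boolean function of the coordinates of $o$ alone.

**Definition 3.** A *schema* has one finite binary tree per coordinate, with preconditions at the internal nodes and effects $Rel_i(x)=x+i$, $i\in\mathbb Z$, at the leaves. It *realises* $\Phi$ if, for every $s$, moving all boxes as prescribed produces the set $\Phi(s)$.

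Some restriction on preconditions is needed, since an unrestricted predicate could compute an object's move outright. Apart from tests of an object's own non-spatial attributes, every precondition used for Taxi and Sokoban in [9] is a proposition or an offset predicate for some class. Every movement effect used there is relative.

### 2.3 Limitations of deictic representation

Passing from objects to cells never costs many predicates. Suppose a schema uses $D$ offset predicates and $K$ displacement vectors. Only $K$ boxes could land on a given cell, so a window of size $K(D+1)$ suffices.

The opposite direction is constrained by an identity. Let $X(s)$ be the sum of the $x$ coordinates in $s$. However a schema matches boxes to destinations, it satisfies
$$\sum_{o\in s}(x\text{-displacement of }o)=X(\Phi(s))-X(s). \tag{2}$$

For example, suppose a long row of $n$ adjacent boxes loses one box near its west end and gains one near its east end. No cell in the middle changes, yet the right side of (2) is $n+O(1)$. Local predicates cannot tell the middle boxes apart, so every one of them must move one square east. Long rows are used in a similar way in [11, Theorem 7] to show that certain motions are unavoidable.

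## 3 Size of transition dynamics

**Theorem 1.** For each $m\ge2$ there is a grid dynamics on $\mathbb Z$, the *Corridor domain*, with the following properties.

(a) It has a cell tree with $O(m^3\log m)$ leaves, whose offsets have $O(m\log m)$ bits.

(b) Every schema that realises it with local predicates and propositions uses at least $2^m$ distinct effects.

(c) Every schema that realises it with offset predicates uses at least $2^m-1$ distinct predicates.

Part (b) allows arbitrarily complicated local predicates, so no choice of local features avoids it. On a line, such a gap requires long-range interactions, by the results recalled in subsection 2.1. The next theorem shows that a gap in tree size does not.

**Theorem 2.** For each $m\ge2$ there is a grid dynamics on $\mathbb Z^2$, the *Lanes domain*, with range at most $2m+1$ and a cell tree with $O(m^2)$ leaves. In any schema that realises it with offset predicates, the tree for $Box.x$ has at least $2^{\sqrt m/2-3}-1$ leaves. With region predicates, it has $2^{\Omega(m^{1/4})}$ leaves.

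Both lower bounds come from describing everything relative to the object.

**Theorem 3.** Both domains are realised by schemas with $\mathrm{poly}(m)$ leaves that use offset predicates and position predicates.

Finally, the blow-up in Theorem 1 is the largest possible, up to the power in the exponent.

**Theorem 4.** Every grid dynamics with a window of size $D\ge2$ is realised by a schema with $2^{O(D\log D)}$ offset predicates and $2^{O(D\log D)}$ effects per coordinate. The implied constant depends on neither the range nor the dimension.

**Corollary 1.** Let $P(D)$ be the number of offset predicates needed in the worst case over grid dynamics with windows of size at most $D$. Then
$$2^{\Omega((D/\log D)^{1/3})}\le P(D)\le 2^{O(D\log D)},$$
and the same bounds hold for the number of effects.

The lower bound follows from Theorem 1 because a cell tree tests fewer offsets than it has leaves.

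These results affect learning directly. In both domains, (1) is superpolynomial in the size of the cell tree. In the Corridor domain, any learner that predicts only effects it has already observed can be made to err or answer $\perp$ at least $2^m$ times, by presenting one example of each effect. This includes $DOORMAX_D$. In contrast, there are only $2^{O(m^4\log^2m)}$ cell trees of the size in Theorem 1(a). The halving algorithm [8], though computationally expensive, therefore makes $O(m^4\log^2m)$ wrong cell predictions in total.

There is also a consequence for cellular automata. Pivato's displacement rules [13] confine moves to the automaton's own symmetric neighbourhood $B$. For neighbourhoods with gaps, Theorem 1 shows that even the $k$-fold sumset $B+\dots+B$ can be insufficient, for any fixed $k$, since $|B|^k<2^m$ for large $m$.

## 4 Domains

The two domains share a design. Fix a unit vector $h$, and call a cell $t$ *active* if $t\in s$ and $t+h\notin s$. Each domain groups active cells into *runs*, which may overlap. Every *long* run designates two active cells, a *donor* and a *host*, and
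$$\Phi(s)=\big(s\setminus\{\text{donors}\}\big)\cup\{t+h: t\text{ is a host}\}. \tag{3}$$
We will arrange that distinct long runs have distinct donors and distinct hosts. The cells $t+h$ are empty in $s$, so it follows that $|\Phi(s)|=|s|$.

### 4.1 Corridor domain

Take $d=1$ and $h=1$. Let $p_1,\dots,p_m$ be the first $m$ primes, and put
$$L=2p_1\cdots p_m,\qquad e_j=L/p_j .$$
A *run of type $j$* is a maximal progression $a,a+e_j,\dots,b$ of active cells. It is long if it has at least $jp_j$ cells. Its donor is then $a-e_j+jL$ and its host is $b+e_j-jL$. These are its $jp_j$-th cells from the west and from the east.

Thus $t$ is the donor of a run of type $j$ exactly when
$$t-jL\text{ is inactive and }t-jL+e_j,\ t-jL+2e_j,\ \dots,\ t\text{ are active}. \tag{4}$$
The active cells in (4) include $t-L,\dots,t-(j-1)L$. Hence $j$ is the least $i\ge1$ for which $t-iL$ is inactive, and a donor determines its run. The mirror argument applies to hosts.

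For intuition, take $m=2$, so that $e_1=6$ and $e_2=4$. Table 1 shows the effect that (2) forces in the middle of a long, evenly spaced row. Each further prime doubles the number of cases.

Table 1: Forced effects in the Corridor domain with $m=2$.

| Spacing of boxes | Types with long runs | Forced effect |
|---|---|---|
| 12 | none | $Rel_0$ |
| 6 | 1 | $Rel_6$ |
| 4 | 2 | $Rel_4$ |
| 2 | 1 and 2 | $Rel_{10}$ |

### 4.2 Lanes domain

Take $d=2$ and $h=(0,1)$. For $1\le j\le m$, a *run of type $j$ at height $y$* is a maximal integer interval $[a,b]$ such that $(x,y)$ and $(x,y+2j)$ are active for all $x\in[a,b]$. It is long if $b-a+1\ge2m$. In that case:

- its donor is $(a-1+j,\,y)$ if $(a-1,y)$ is inactive, and $(a-1+m+j,\,y+2j)$ otherwise;
- its host is $(b+1-j,\,y)$ if $(b+1,y)$ is inactive, and $(b+1-m-j,\,y+2j)$ otherwise.

In the second case for the donor, maximality implies that $(a-1,y+2j)$ is inactive. So the distance from a donor to the nearest inactive cell due west of it is $j$ in the first case and $m+j$ in the second. This distance determines $j$, $y$ and $a$, and hence the run. The mirror argument again applies to hosts.

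Any two long parallel rows at a suitable distance now exchange one box between their ends. A cell near the end of a row attends to one partner row only. The boxes in the middle must collectively count all pairs of rows.

## 5 Concluding remarks

We have shown that simple, translation-invariant dynamics need not have a small translation-invariant object-centred model. In our domains the symmetry that supports transfer is also what makes the model large, because objects with identical surroundings cannot divide the work among themselves. A periodic function of position lets them do so.

The domains are designed to be hard, and we make no claim about how often the effect arises in practice. We have not closed the gap between the exponents in Corollary 1. It also remains open whether position predicates give polynomial-size schemas for all grid dynamics with small cell trees.

# Supplementary Material

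## 1 Corridor domain: proof of Theorem 1

**(a)** To predict cell $v$, first test whether $v\in s$. If so, it remains occupied unless it is a donor. If not, it becomes occupied exactly when $v-1$ is a host. The two tests are mirror images, so we describe the donor test.

Testing whether a cell is active takes two queries, with two exits for "inactive" and one for "active". Check that $v$ is active, then scan $v-L,v-2L,\dots,v-mL$ until an inactive cell is found. If there is none, $v$ is not a donor. If the first is $v-jL$, check the conjunction in (4) by a chain of at most $2jp_j$ queries.

Since $p_m=O(m\log m)$, the tree has $O(\sum_j jp_j)=O(m^3\log m)$ leaves. Its offsets have absolute value at most $mL+1=2^{O(m\log m)}$.

**(b)** For $S\subseteq\{1,\dots,m\}$, put
$$q=\frac{L}{\prod_{j\in S}p_j},\qquad v_S=\sum_{j\in S}e_j,\qquad s_n=\{0,q,\dots,(n-1)q\}.$$
We let $n$ grow, with $m$, $S$ and the schema fixed. Since $q$ is even, every box of $s_n$ is active. Also, $q$ divides $e_j$ exactly when $j\in S$.

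If $j\notin S$, every run of type $j$ is a single cell and is not long. If $j\in S$ and $n$ is large, there are exactly $e_j/q$ runs of type $j$. All are long, and each has its host $nq+O(1)$ cells east of its donor. By (3),
$$X(\Phi(s_n))-X(s_n)=\sum_{j\in S}\frac{e_j}{q}\big(nq+O(1)\big)=nv_S+O(1).$$

The schema has finitely many local predicates. All but $O(1)$ boxes, those near the two ends, give them the same truth values. Propositions have the same value for every box. So these middle boxes all receive one effect $Rel_{i_n}$.

The schema's effects are bounded, so (2) gives $ni_n=nv_S+O(1)$. Both $i_n$ and $v_S$ are integers, and hence $i_n=v_S$ for large $n$.

If $S\ne S'$, then $(v_S-v_{S'})/L$ is a nonempty signed sum of reciprocals of distinct primes, which is not an integer. So the $2^m$ numbers $v_S$ are distinct, even modulo $L$.

**(c)** Let $S\neq\emptyset$, so that $v_S\not\equiv0\pmod L$. Suppose the schema tests no offset congruent to $v_S$ modulo $L$. Take $n$ large, and choose a middle box $o\in s_n$ that is a multiple of $L$. Obtain $s'$ from $s_n$ by deleting every box congruent to $v_S$ modulo $L$.

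The box $o$ survives and all its predicates keep their values, so it still moves to $o+v_S$. This cell is even and is not in $s'$. However, $\Phi(s')\subseteq s'\cup(s'+1)$, and every cell of $s'+1$ is odd. This is a contradiction. The tested offsets therefore meet $2^m-1$ distinct residue classes modulo $L$. ∎

## 2 Lanes domain: proof of Theorem 2

**The cell tree.** As before, it suffices to test for a donor. Check that the cell is active, and scan west for at most $2m$ cells until an inactive one is found. If there is none, the cell is not a donor.

Otherwise the scan ends at one of $O(m)$ exits, which identifies the only possible $j$, $y$ and $a$. It remains to check that all of $[a,a+2m-1]\times\{y,y+2j\}$ is active and, in the second donor case, that $(a-1,y)$ is active. This is a chain of $O(m)$ queries. The tree has $O(m^2)$ leaves, and all its offsets have norm at most $2m+1$.

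**A counting identity.** Suppose a schema with region predicates realises $\Phi$, and its tree for $Box.x$ has $\Lambda$ leaves. Offset predicates are a special case. For $U\subseteq\{0,\dots,m\}$, consider the state
$$s_{U,n}=\{0,\dots,n-1\}\times\{2u:u\in U\}.$$
All its boxes are active. For large $n$ there is exactly one run for each pair of elements of $U$, and that run is long. Hence
$$X(\Phi(s_{U,n}))-X(s_{U,n})=n\binom{|U|}{2}+O(1).$$

Let $f_u(U)$ be the $x$-displacement of the middle boxes in row $2u$, with $f_u(U)=0$ if $u\notin U$. It does not depend on $n$. Dividing (2) by $n$ and letting $n\to\infty$ gives
$$\sum_{u=0}^m f_u(U)=\binom{|U|}{2}\qquad\text{for all }U. \tag{5}$$

Regard $U$ as a string of $k=m+1$ bits. At a middle box, an offset predicate is one bit or a constant, and a region predicate is a disjunction of bits. Adding a root that tests $u\in U$, we obtain a tree of such tests for $f_u$ with at most $\Lambda'=\Lambda+1$ leaves.

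**Some row is sensitive.** Let $\sigma_u(U)$ be the number of bits whose flip changes $f_u(U)$. Choose two bits and fix all the others, leaving a square of four inputs. On this square the right side of (5) has nonzero mixed second difference. So some $f_u$ does too, and that $f_u$ depends on both bits within the square.

It therefore changes along an edge in each of the two directions. These two edges share a corner, at which both bits are sensitive for $f_u$. Summing over pairs of bits, for uniformly random $U$,
$$\sum_{u=0}^m\mathbb E\binom{\sigma_u}{2}\ge\frac14\binom{m+1}{2}.$$
We may thus fix $u$ with
$$\mathbb E\,\sigma_u^2\ge m/4. \tag{6}$$

**Offset predicates.** Remove constant and repeated tests from the tree for $f_u$. Let $\ell$ be the depth of the leaf reached by $U$, so that $\sigma_u\le\ell$. A given leaf at depth $t$ is reached with probability $2^{-t}$. With $\lambda=\lceil\log_2\Lambda'\rceil$, this gives $\Pr[\ell\ge\lambda+i]\le2^{-i}$, and so
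$$\mathbb E\big[\max(0,\ell-\lambda)^2\big]\le\sum_{i\ge1}(2i-1)2^{-i}=3.$$
By (6) and the triangle inequality in $L^2$, we have $\sqrt m/2\le\lambda+\sqrt3$. Hence $\log_2\Lambda'\ge\sqrt m/2-3$.

**Region predicates.** We use the following result of Paturi, Pudlák and Zane [12]. A CNF on $k$ variables with clauses of width at most $w$ has at most $2^{k-j/w}$ satisfying assignments with exactly $j$ falsifying Hamming neighbours.

Put $w=\lceil\log_2(\Lambda'(k+1)k^2)\rceil$, and call a test *wide* if it involves more than $w$ bits. The probability that some wide test has at most one true bit is at most $\Lambda'(k+1)2^{-w}\le k^{-2}$. Outside this event, every wide test is true on $U$ and on all its neighbours. Replacing each wide test by its true branch then leaves $\sigma_u(U)$ unchanged.

In the resulting tree, the inputs reaching any one leaf form the satisfying set of a CNF of width at most $w$. Flipping a sensitive bit falsifies that CNF. By the quoted result, the sensitivity of this tree is at least $w^2$ with probability at most $\Lambda'k2^{-w}\le k^{-2}$.

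Since $\sigma_u\le k$ always, we obtain $\mathbb E\,\sigma_u^2\le w^4+2$. Now (6) gives $w=\Omega(m^{1/4})$, and so $\Lambda=2^{\Omega(m^{1/4})}$. ∎

## 3 Position predicates: proof of Theorem 3

The *positions* of a run are its cells in the Corridor domain, and its cells in the lower row $y$ in the Lanes domain. For each type $j$, define a period $\kappa_j$, a phase $\varphi_j$ and a set of marked cells as follows.

| Domain | $\kappa_j$ | $\varphi_j$ | Marked for $j$ when |
|---|---|---|---|
| Corridor | $mp_j$ | $\lfloor x/e_j\rfloor \bmod \kappa_j$ | $\varphi_j=(j-1)p_j$ |
| Lanes | $2m$ | $x\bmod \kappa_j$ | $\varphi_j=j$ |

The phase increases by one from each position to the next. So exactly one of any $\kappa_j$ consecutive positions is marked for $j$. No cell is marked for two types. In the Corridor domain, this is because being marked for $j$ means $x\bmod mL\in[(j-1)L,(j-1)L+e_j)$.

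A *carrier* of a run of type $j$ is a position that is marked for $j$ and is preceded by at least $\kappa_j$ positions of the run. Only long runs have carriers, and a cell is a carrier of at most one run. A carrier is never a donor, because the westward scan of the donor test meets only active cells.

For each long run, list its donor, then its carriers from west to east, then its host shifted by $h$. These lists are pairwise disjoint and have no repeated entries. Move each listed box to the next entry of its list, and leave all other boxes in place. The result is (3).

An active box computes its move in four stages, using position predicates of the form $[\varphi_j=i]$.

1. Perform the westward scan. If it meets an inactive cell, this identifies the only run for which the box could be the donor. Otherwise, the marks identify the only type, if any, for which it could be a carrier.
2. Confirm that role by one conjunction of activity tests. If there is no role, stay in place.
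3. Read $\varphi_j$. This locates the next carrier, provided that the run continues that far. It is at most $2\kappa_j$ positions ahead.
4. Scan the run up to that position, testing the lower row first in each column in the Lanes domain. If the scan succeeds, move there. If it fails, the first failure reveals the end of the run and its host, so move to the host shifted by $h$.

Each stage has polynomially many outcomes, and there are four stages. The tree therefore has polynomially many leaves. ∎

## 4 Proof of Theorem 4

We start from a signed local flow, in the manner of Hattori and Takesue [5]. We convert it into moves by a process resembling debt clearing [2]. Cancellation results of a similar kind are known for equidecomposability under groups of slow growth [14]. The argument below is self-contained and gives the required dependence on $D$.

Measure distance by the least number of steps from $W\cup-W$ needed to join two cells, taking it to be infinite if they cannot be joined. A ball of radius $R$ has at most $(2R+1)^D$ cells. All ties below are broken lexicographically, which is translation invariant.

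**A signed flow.** For $o\in s$, let $s_{<o}$ consist of the boxes lexicographically before $o$, and define
$$c(o,v)=[v\in\Phi(s_{<o}\cup\{o\})]-[v\in\Phi(s_{<o})].$$
This value lies in $\{-1,0,1\}$, vanishes unless $o\in v+W$, and depends on $s$ only through $s\cap(v+W)$. Conservation and telescoping give, respectively,
$$\sum_v c(o,v)=1,\qquad\sum_{o\in s}c(o,v)=[v\in\Phi(s)]. \tag{7}$$

Every $o\in s$ is within distance 1 of $\Phi(s)$. Indeed, $\Phi(s)\setminus\Phi(s\setminus\{o\})$ is nonempty by conservation and is contained in $o-W$. So if $c(o,v)\ne0$, both $o$ and $v$ are within distance 2 of $\Phi(s)$.

Put $\eta(u)=u$ for $u\in\Phi(s)$. For any other cell $u$ within distance 2 of $\Phi(s)$, let $\eta(u)$ be the first cell of $\Phi(s)$ within that distance. Set
$$\Delta=2D(2D+1)^2,\qquad T=\lceil2\Delta(D+1)\ln(20\Delta)\rceil .$$

---

**Algorithm 1:** matching the boxes of $s$ to the cells of $\Phi(s)$.

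1. For each $o\in s$, place a token named $o$ at $\eta(o)$.
2. For each pair with $c(o,v)=1$, create an arc $\eta(o)\to\eta(v)$. For each pair with $c(o,v)=-1$, create an arc $\eta(v)\to\eta(o)$. Name each arc by its pair.
3. Repeat for $T$ synchronous rounds: each cell pairs as many of its tokens as possible with its outgoing arcs, in order of their names. The paired tokens cross their arcs, and those arcs are deleted.
4. Move each box to the final location of its token.

---

Arcs have length at most 5. A ball of radius 2 has at most $(2D+1)^2$ cells, each occurring in at most $2D$ pairs with $c\ne0$. So all in-degrees and out-degrees are at most $\Delta$.

**Correctness.** After $t$ rounds, let $\mathrm{tok}_t(w)$ count the tokens at $w\in\Phi(s)$, and let $\mathrm{in}_t(w)$ and $\mathrm{out}_t(w)$ count its remaining arcs. Then
$$\mathrm{tok}_t(w)+\mathrm{in}_t(w)-\mathrm{out}_t(w)=1. \tag{8}$$
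For $t=0$, (7) shows that the left side equals $\sum_{v:\eta(v)=w}[v\in\Phi(s)]=1$. Sending a token across an arc and deleting that arc preserves (8). It follows that
$$\mathrm{out}_{t+1}(w)=\max\big(0,\mathrm{out}_t(w)-\mathrm{tok}_t(w)\big)=\max\big(0,\mathrm{in}_t(w)-1\big)\le\Big(1-\frac1\Delta\Big)\mathrm{in}_t(w).$$

Fix $w_0\in\Phi(s)$. Put $\theta=1-1/(10\Delta)$ and
$$\Psi_t=\sum_w\theta^{\,\mathrm{dist}(w,w_0)}\,\mathrm{out}_t(w),$$
where $\theta^\infty=0$. The weight at the head of an arc is at most $\theta^{-5}$ times the weight at its tail, and $\theta^5\ge1-1/(2\Delta)$. Therefore
$$\Psi_{t+1}\le\Big(1-\frac1\Delta\Big)\theta^{-5}\Psi_t\le\Big(1-\frac1{2\Delta}\Big)\Psi_t .$$
Initially,
$$\Psi_0\le\Delta\sum_{z\in\mathbb Z^D}\theta^{\|z\|_1}=\Delta\Big(\frac{1+\theta}{1-\theta}\Big)^D\le\Delta(20\Delta)^D.$$
The choice of $T$ gives $\Psi_T<1$, so $\mathrm{out}_T(w_0)=0$. As $w_0$ was arbitrary, no arcs remain. By (8), every cell of $\Phi(s)$ then holds exactly one token.

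**Size.** The initial tokens and arcs at a cell are determined by $s$ within distance 6 of it, and each round adds at most 5 to this radius. A token ends within distance $5T+2$ of its box. The displacement of a box is therefore a translation-invariant function of $s$ within distance $10T+8$.

A tree that tests every offset in this ball computes each coordinate of the displacement. It uses at most $(20T+17)^D=2^{O(D\log D)}$ predicates, and at most that many effects. ∎
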